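\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{coro}[theorem]{\bf Corollary}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\spn}{\operatorname{span}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\bf A Short Proof of the Refinement Criterion for Operator-valued Reproducing Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Zhang and Zhang characterized refinement of kernels defined by operator-valued measures through a pointwise relation between the densities of the measures. We give a short proof that rests on the Riesz representation theorem and monotone convergence. It shows that one such kernel refines another exactly when the same is true of their densities almost everywhere, each value of a density being viewed as a kernel on one point. The original sufficient condition follows in full generality. Its necessity follows whenever the density of the refining kernel has closed range, hence for all matrix-valued kernels. A trace-class example shows that necessity, as originally stated, is false in infinite dimensions. Our criterion holds for every separable output space, and the Radon--Nikodym assumption can be dropped.
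\end{abstract}

\noindent{\bf Keywords}: operator-valued reproducing kernels, refinement, isometric embedding, operator-valued measures, Hellinger integrals.

\section{Introduction}

A kernel method for learning several tasks at once selects its predictor from a reproducing kernel Hilbert space (RKHS) of vector-valued functions \cite{MP}. If that space turns out to be too small for the data, one would like to enlarge it without changing the penalty on the functions already available. The kernel of such an enlarged space is called a refinement of the old kernel. Many kernels in use are integrals against a measure, so it is useful to be able to recognize refinement from the measures.

We recall the work closest to this question. The theory of reproducing kernels \cite{Aronszajn} was carried over to vector-valued functions in \cite{Pedrick,Schwartz}. Reference \cite{CDTU} described the RKHS of translation invariant operator-valued kernels. Xu and Zhang introduced refinement for scalar-valued kernels \cite{XZ,XZ2}, and Xu, Zhang and Zhang \cite{XZZ} treated operator-valued ones. The main theorem of the latter paper, Theorem 4.5, concerns kernels $K,G$ defined by measures with operator-valued densities $\Gamma_\mu,\Gamma_\nu$. It asserts that $G$ refines $K$ if and only if $\Gamma_\mu\preceq\Gamma_\nu$ almost everywhere, for a relation $\preceq$ recalled in (\ref{relation}) below. We know of no other proof in the literature. All our references to \cite{XZZ} concern the arXiv text, which we have not compared with the journal version.

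Our aim is to prove this theorem more simply. The argument of \cite{XZZ} passes to scalar-valued kernels on a larger input space, describes both RKHS through weighted feature spaces, and then matches the elements of one feature space with those of the other. We describe neither RKHS. We write the norm of a function as a supremum and move the supremum inside the integral. Both directions of the criterion can be read off from the resulting identity.

The statement itself needs one correction. The relation $\Gamma_\mu\preceq\Gamma_\nu$ forces $\ran\Gamma_\mu\subseteq\ran\Gamma_\nu$, and in infinite dimensions refinement does not. Thus the ``only if'' part of the original assertion is false in general. We prove the exact criterion under the original hypotheses (Theorem \ref{main}) and deduce the original assertion in every case in which it is true (Corollary \ref{original}).

The tools are classical. The description of an RKHS norm by duality can be found in \cite{Schwartz}. The exchange of supremum and integral is an elementary case of a principle of Rockafellar \cite{Rockafellar}. The norm identity it produces is a Hellinger integral, of the kind studied for matrix-valued measures in \cite{Salehi}, and it is familiar for translation invariant kernels; see \cite[Theorem 10.12]{Wendland} and \cite{CDTU}. Our contribution is their application to refinement and the resulting correction. We prove each of these tools in the form needed.

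Section 2 fixes the notation, and Section 3 gives the variational description of the norm. The main result is proved in Section 4, where we also treat the companion theorem of \cite{XZZ} on scalar-valued measures. Section 5 contains the counterexamples, Section 6 removes the Radon--Nikodym assumption, and Section 7 concludes.

\section{Kernels and Refinement}

Let $X$ be a set and $\Lambda$ a separable complex Hilbert space. Its inner product $(\cdot,\cdot)$ is linear in the first variable. We write $\cL(\Lambda)$ for the bounded operators on $\Lambda$ and $\cL_+(\Lambda)$ for the positive ones. A {\it kernel} on $X$ is a function $K:X\times X\to\cL(\Lambda)$ with $K(x,y)=K(y,x)^*$ and $\sum_{j,k}(K(x_j,x_k)\xi_j,\xi_k)\ge0$ for all finite families $x_j\in X$, $\xi_j\in\Lambda$. Its RKHS $\cH_K$ is the Hilbert space of functions from $X$ to $\Lambda$ in which
$$
\cS_K:=\spn\{K(x,\cdot)\xi:x\in X,\ \xi\in\Lambda\}
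$$
is a dense subspace and
\begin{equation}\label{reproducing}
(F(x),\xi)=(F,K(x,\cdot)\xi)_{\cH_K},\qquad F\in\cH_K,\ x\in X,\ \xi\in\Lambda.
\end{equation}
Convergence in $\cH_K$ implies pointwise convergence. We denote the norm by $\|\cdot\|_K$ and set $\|F\|_K:=\infty$ for functions $F:X\to\Lambda$ outside $\cH_K$.

A kernel $G$ is a {\it refinement} of $K$, written $\cH_K\preceq\cH_G$, if $\|F\|_G=\|F\|_K$ for all $F\in\cH_K$. By our convention, this includes the requirement $\cH_K\subseteq\cH_G$.

\section{Variational Characterizations}

We begin with two standard facts.

\begin{lemma}\label{basic}
Let $K,G$ be kernels on $X$.
\begin{description}
\item[(1)] For every function $F:X\to\Lambda$,
\begin{equation}\label{variational}
\|F\|_G^2=\sup\Bigl\{2\Re\sum_j(F(x_j),\xi_j)-\sum_{j,k}(G(x_j,x_k)\xi_j,\xi_k)\Bigr\},
\end{equation}
where the supremum runs over all finite families $x_j\in X$, $\xi_j\in\Lambda$.
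\item[(2)] If $\|F\|_G=\|F\|_K$ for all $F\in\cS_K$, then $\cH_K\preceq\cH_G$.
\end{description}
\end{lemma}
\begin{proof}
(1) Put $u:=\sum_jG(x_j,\cdot)\xi_j$. If $F\in\cH_G$, the expression in braces equals $\|F\|_G^2-\|F-u\|_G^2$, and the functions $u$ are dense. Conversely, let the supremum be $c^2<\infty$. Multiplying the $\xi_j$ by a common scalar and optimizing gives $|\sum_j(F(x_j),\xi_j)|\le c\|u\|_G$. Hence $u\mapsto\sum_j(F(x_j),\xi_j)$ is a well-defined bounded conjugate-linear functional on $\cS_G$. Its Riesz representer equals $F$ by (\ref{reproducing}), so $F\in\cH_G$.

(2) A sequence in $\cS_K$ that converges to $F$ in $\cH_K$ is Cauchy in $\cH_G$. Its limit there is also $F$, because both limits are pointwise limits. The equality of norms passes to the limit.
\end{proof}

An operator $B\in\cL_+(\Lambda)$ is a kernel on a one-point set. In this case $\cS_B=\ran B$ and $\cH_B\subseteq\Lambda$, and (\ref{variational}) and (\ref{reproducing}) give
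\begin{equation}\label{onepoint}
\|v\|_B^2=\sup_{\eta\in\Lambda}\{2\Re(v,\eta)-(B\eta,\eta)\},\qquad \|B\xi\|_B^2=(B\xi,\xi),\qquad v,\xi\in\Lambda.
\end{equation}
By Lemma \ref{basic}(2), two positive operators satisfy $\cH_A\preceq\cH_B$ if and only if
\begin{equation}\label{test}
\|A\xi\|_B^2=(A\xi,\xi)\quad\mbox{for all }\xi\in\Lambda.
\end{equation}
{\it It suffices to check (\ref{test}) on a dense subset of $\Lambda$.} Indeed, the left side is a supremum of continuous functions of $\xi$, so the inequality ``$\le$'' extends to all $\xi$. Then $A$ is bounded from $\Lambda$ to $\cH_B$, and both sides are continuous.

In operator theory, an $A$ with $\cH_A\preceq\cH_B$ is known as a $B$-quasi-unit \cite{EL,TT}; we use none of that theory. The relation $A\preceq B$ of \cite{XZZ} is defined by requiring that for every $\xi\in\Lambda$ there be an $\eta\in\Lambda$ with
\begin{equation}\label{relation}
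A\xi=B\eta\quad\mbox{and}\quad(A\xi,\xi)=(B\eta,\eta).
\end{equation}

\begin{prop}\label{compare}
Let $A,B\in\cL_+(\Lambda)$. Then $A\preceq B$ if and only if $\cH_A\preceq\cH_B$ and $\ran A\subseteq\ran B$. If $\ran B$ is closed, the last condition may be omitted.
\end{prop}
\begin{proof}
If $A\xi=B\eta$, then $\|A\xi\|_B^2=(B\eta,\eta)$, so the second equation in (\ref{relation}) is the equation in (\ref{test}). This proves the first claim. Every element of $\cH_B$ is a limit in $\Lambda$ of elements of $\ran B$. Hence $\cH_A\preceq\cH_B$ gives $\ran A\subseteq\cH_B\subseteq\overline{\ran B}$, which proves the second.
\end{proof}

\section{Integral Representations}

\subsection{Operator-valued measures}

Let $\cF$ be a $\sigma$-algebra on a set $\Omega$. We call $f:\Omega\to\Lambda$ measurable if all the functions $(f(\cdot),\eta)$ are $\cF$-measurable, and $\Gamma:\Omega\to\cL_+(\Lambda)$ measurable if all the functions $\Gamma(\cdot)\xi$ are. Since $\Lambda$ is separable, $\Gamma f$, $\|\Gamma\|$ and $(f,g)$ are measurable whenever $\Gamma,f,g$ are.

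The setting is that of \cite[Theorem 4.5]{XZZ}. Let $\phi:X\times\Omega\to\mathbb C$ be bounded and measurable in its second variable for each $x\in X$, and assume that
\begin{equation}\label{dense}
\spn\{\phi(x,\cdot):x\in X\}\mbox{ is dense in }L^2(\Omega,d\rho)\mbox{ for every finite measure }\rho\ge0\mbox{ on }\cF.
\end{equation}
Given $\cL_+(\Lambda)$-valued measures $\mu,\nu$ of bounded variation, put
\begin{equation}\label{kernels}
K(x,y):=\int_\Omega\phi(x,t)\overline{\phi(y,t)}\,d\mu(t),\qquad
G(x,y):=\int_\Omega\phi(x,t)\overline{\phi(y,t)}\,d\nu(t).
\end{equation}
Let $\gamma\ge0$ be a finite measure, and let $\Gamma_\mu,\Gamma_\nu:\Omega\to\cL_+(\Lambda)$ be measurable functions with $\gamma$-integrable norms such that
\begin{equation}\label{densities}
(\mu(E)\xi,\eta)=\int_E(\Gamma_\mu\xi,\eta)\,d\gamma,\qquad
(\nu(E)\xi,\eta)=\int_E(\Gamma_\nu\xi,\eta)\,d\gamma
\end{equation}
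for all $E\in\cF$ and $\xi,\eta\in\Lambda$. The Bochner integrable densities assumed in \cite{XZZ} have these properties after a change on a null set.

Write $\cD:=\spn\{\phi(x,\cdot)\xi:x\in X,\ \xi\in\Lambda\}$ and, for $h\in L^1(\Omega,\Lambda,d\gamma)$,
$$
(Th)(x):=\int_\Omega\overline{\phi(x,t)}\,h(t)\,d\gamma(t),\qquad x\in X.
$$
For $g=\sum_j\phi(x_j,\cdot)\xi_j\in\cD$, expanding the sums gives
\begin{equation}\label{expand}
\sum_j((Th)(x_j),\xi_j)=\int_\Omega(h,g)\,d\gamma,\qquad
\sum_{j,k}(G(x_j,x_k)\xi_j,\xi_k)=\int_\Omega(\Gamma_\nu g,g)\,d\gamma.
\end{equation}
In particular, $G$ is a kernel, and so is $K$. Their norms can be computed one point of $\Omega$ at a time.

\begin{lemma}\label{norm}
For every $h\in L^1(\Omega,\Lambda,d\gamma)$ we have, in $[0,\infty]$,
\begin{equation}\label{normeq}
\|Th\|_G^2=\int_\Omega\|h(t)\|_{\Gamma_\nu(t)}^2\,d\gamma(t).
\end{equation}
The same holds for $K$ and $\Gamma_\mu$.
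\end{lemma}
\begin{proof}
Put
$$
\psi(t,\eta):=2\Re(h(t),\eta)-(\Gamma_\nu(t)\eta,\eta),\qquad J(g):=\int_\Omega\psi(t,g(t))\,d\gamma(t),
$$
and let $\eta_1=0,\eta_2,\eta_3,\ldots$ be dense in $\Lambda$. By (\ref{variational}) and (\ref{expand}), the left side of (\ref{normeq}) is $\sup_{g\in\cD}J(g)$. By (\ref{onepoint}), the integrand on the right is $\sup_\eta\psi(t,\eta)=\sup_j\psi(t,\eta_j)$, which is measurable. This proves ``$\le$''.

For the converse, let $d\rho:=(\|h\|+\|\Gamma_\nu\|)\,d\gamma$, a finite measure. On $L^2(\Omega,\Lambda,d\rho)$, the function $J$ is a bounded real-linear functional minus a bounded quadratic form, so it is continuous. By (\ref{dense}), the closure of $\cD$ in this space contains every $\chi_E\eta$ with $E\in\cF$ and $\eta\in\Lambda$. Hence $J(g)\le\|Th\|_G^2$ for all simple functions $g$. Let $g_n(t)$ be the first of $\eta_1,\ldots,\eta_n$ at which $\psi(t,\cdot)$ is largest. Then $g_n$ is simple, so
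$$
\int_\Omega\max_{j\le n}\psi(t,\eta_j)\,d\gamma(t)=J(g_n)\le\|Th\|_G^2.
$$
The integrands are nonnegative because $\eta_1=0$. Monotone convergence gives ``$\ge$''.
\end{proof}

The main result follows by comparing the two norms.

\begin{theorem}\label{main}
Let $K,G$ be the kernels (\ref{kernels}), and assume (\ref{dense}) and (\ref{densities}). Then $\cH_K\preceq\cH_G$ if and only if $\cH_{\Gamma_\mu(t)}\preceq\cH_{\Gamma_\nu(t)}$ for $\gamma$-almost every $t$.
\end{theorem}
\begin{proof}
For bounded measurable $f:\Omega\to\Lambda$, put $F_f:=T(\Gamma_\mu f)$. By Lemma \ref{norm} and (\ref{onepoint}),
$$
\|F_f\|_K^2=\int_\Omega(\Gamma_\mu f,f)\,d\gamma<\infty,\qquad
\|F_f\|_G^2=\int_\Omega\|\Gamma_\mu f\|_{\Gamma_\nu}^2\,d\gamma.
$$
If $\cH_{\Gamma_\mu(t)}\preceq\cH_{\Gamma_\nu(t)}$ almost everywhere, the integrands agree almost everywhere by (\ref{test}). Since $\cS_K=\{F_f:f\in\cD\}$, Lemma \ref{basic}(2) gives $\cH_K\preceq\cH_G$.

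Conversely, if $\cH_K\preceq\cH_G$, the two integrals agree. Taking $f=\chi_E\xi$ for all $E\in\cF$, we find for each $\xi$ that
$$
\|\Gamma_\mu(t)\xi\|_{\Gamma_\nu(t)}^2=(\Gamma_\mu(t)\xi,\xi)\quad\mbox{for almost every }t.
$$
One null set serves for a countable dense set of vectors $\xi$, and such a set suffices in (\ref{test}).
\end{proof}

Proposition \ref{compare} turns this into a statement about the relation (\ref{relation}).

\begin{coro}\label{original}
Under the same hypotheses, $\Gamma_\mu\preceq\Gamma_\nu$ $\gamma$-a.e.\ if and only if $\cH_K\preceq\cH_G$ and $\ran\Gamma_\mu\subseteq\ran\Gamma_\nu$ $\gamma$-a.e. If $\Gamma_\nu$ has closed range $\gamma$-a.e., in particular if $\dim\Lambda<\infty$, then
\begin{equation}\label{printed}
\cH_K\preceq\cH_G\quad\Longleftrightarrow\quad\Gamma_\mu\preceq\Gamma_\nu\ \ \gamma\mbox{-a.e.}
\end{equation}
\end{coro}

Theorem 4.5 of \cite{XZZ} asserts (\ref{printed}) with no condition on ranges. By the corollary, ``$\Leftarrow$'' always holds, and ``$\Rightarrow$'' fails precisely for those refinements for which the inclusion of ranges does not hold almost everywhere. Section 5 shows that such refinements exist.

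Besides dispensing with feature maps and the extended input space, the proof avoids two technical points that are left unverified in \cite{XZZ}. The first is the completeness of the space $\cW_\nu$ of measurable $f:\Omega\to\Lambda$ with $\int_\Omega(\Gamma_\nu f,f)\,d\gamma<\infty$. This is true in finite dimensions \cite{Rosenberg} and false in general; see \cite{MM} for a description of the completion. The second is the measurable choice, as $t$ varies, of the vector $\eta$ in (\ref{relation}). The only choice made above is that of the largest of finitely many numbers.

\subsection{Scalar-valued measures}

The same method applies to the other integral representation in \cite{XZZ}. Now let $\mu,\nu\ge0$ be finite scalar-valued measures, $\gamma:=\mu+\nu$, and $\cW\ne\{0\}$ a Hilbert space. Given $\phi(x,\cdot)\in L^2(\Omega,\cL(\Lambda,\cW),d\gamma)$ for $x\in X$, put
\begin{equation}\label{kernels2}
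K(x,y):=\int_\Omega\phi(y,t)^*\phi(x,t)\,d\mu(t),\qquad
G(x,y):=\int_\Omega\phi(y,t)^*\phi(x,t)\,d\nu(t).
\end{equation}
As in \cite{XZ2,XZZ}, $\mu\preceq\nu$ means that $d\mu=\chi_S\,d\nu$ for some $S\in\cF$.

\begin{theorem}\label{scalar}
Let $K,G$ be the kernels (\ref{kernels2}), and assume that $\cD:=\spn\{\phi(x,\cdot)\xi:x\in X,\ \xi\in\Lambda\}$ is dense in $L^2(\Omega,\cW,d\gamma)$. Then $\cH_K\preceq\cH_G$ if and only if $\mu\preceq\nu$. When this holds, $G=K$ exactly if $\nu(\Omega)=\mu(\Omega)$.
\end{theorem}
\begin{proof}
Let $a:=d\mu/d\gamma$, $b:=d\nu/d\gamma$ and $L^2:=L^2(\Omega,\cW,d\gamma)$. For $h\in L^2$ put $(Th)(x):=\int_\Omega\phi(x,t)^*h(t)\,d\gamma(t)$. By (\ref{variational}) and the density of $\cD$,
$$
\|Th\|_G^2=\sup_{g\in L^2}\int_\Omega\bigl(2\Re(h,g)_\cW-b\|g\|_\cW^2\bigr)\,d\gamma=\int_\Omega\frac{\|h\|_\cW^2}{b}\,d\gamma,
$$
where $0/0:=0$ and $c/0:=\infty$ for $c>0$. In the last equality, ``$\le$'' holds pointwise, and ``$\ge$'' follows by taking $g=h/(b+\varepsilon)$ and letting $\varepsilon\downarrow0$. The same formula holds for $K$ and $a$. Thus, for $f\in L^2$,
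$$
\|T(af)\|_K^2=\int_\Omega a\|f\|_\cW^2\,d\gamma,\qquad
\|T(af)\|_G^2=\int_\Omega\frac{a^2}{b}\|f\|_\cW^2\,d\gamma.
$$
As before, take $f\in\cD$ for sufficiency and $f=\chi_Ew$, with a unit vector $w\in\cW$, for necessity. We find that $\cH_K\preceq\cH_G$ if and only if $a^2/b=a$ $\gamma$-a.e. This says that $a\in\{0,b\}$ $\gamma$-a.e., that is, $\mu\preceq\nu$.

In that case $\nu-\mu\ge0$, so equal masses give $\mu=\nu$ and $K=G$. Conversely, $K=G$ gives $\int_\Omega\|g\|_\cW^2\,d(\nu-\mu)=0$ for $g\in\cD$, hence by density for $g\equiv w$.
\end{proof}

Theorem 4.1 of \cite{XZZ} assumes density only for $\mu$ and for $\nu$ separately. If $\mu\preceq\nu$, then $\nu\le\gamma\le2\nu$ and our hypothesis follows from that one. For the converse implication, separate density is not enough, as we show below.

\section{Counterexamples}

\subsection{Densities without closed range}

Let $X$ and $\Omega$ be singletons, $\phi=1$ and $\gamma(\Omega)=1$. Any $A,B\in\cL_+(\Lambda)$ then satisfy all the hypotheses of \cite[Theorem 4.5]{XZZ}, with $K=\Gamma_\mu=A$ and $G=\Gamma_\nu=B$. In this setting, closedness of $\ran B$ is exactly what is needed for (\ref{printed}) to hold for all $A$.

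\begin{prop}
If $B\in\cL_+(\Lambda)$ does not have closed range, there is a rank-one $A\in\cL_+(\Lambda)$ with $\cH_A\preceq\cH_B$ and $A\npreceq B$.
\end{prop}
\begin{proof}
Suppose that the bounded operator $B:\Lambda\to\cH_B$ were onto. By the open mapping theorem, there would be a constant $c$ such that each $v\in\cH_B$ equals $B\eta$ for some $\eta$ with $\|\eta\|\le c\|v\|_B$. Then $\|v\|_B^2=(v,\eta)\le c\|v\|\|v\|_B$. The norms of $\Lambda$ and $\cH_B$ would be equivalent on $\ran B=\cH_B$, and $\ran B$ would be closed.

We may therefore choose $v\in\cH_B\setminus\ran B$ with $\|v\|_B=1$. Put $A\xi:=(\xi,v)v$. Then $\|A\xi\|_B^2=|(\xi,v)|^2=(A\xi,\xi)$, so $\cH_A\preceq\cH_B$ by (\ref{test}). However, $v\in\ran A\setminus\ran B$, so $A\npreceq B$.
\end{proof}

For an explicit instance, take
$$
\Lambda=\ell^2,\qquad B=\operatorname{diag}(4^{-j})_{j\ge1},\qquad v=\sqrt3\,(4^{-j})_{j\ge1},\qquad A\xi=(\xi,v)v.
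$$
Maximizing coordinatewise in (\ref{onepoint}) gives $\|v\|_B^2=\sum_j4^jv_j^2=1$. The equation $B\eta=v$ forces $\eta_j=\sqrt3$ for all $j$, so it has no solution in $\ell^2$. Both operators are of trace class, so (\ref{printed}) also fails within every Schatten class. The step of \cite{XZZ} that breaks down is its Lemma 4.3: here $\cW_\nu$ is $\ell^2$ with the incomplete norm $(B\eta,\eta)^{1/2}$, and the element $v$ of $\cH_G$ is missed.

\subsection{Mutually singular measures}

In (\ref{kernels2}), let $X$ be a singleton, $\Omega=\{1,2\}$, $\Lambda=\cW=\mathbb C$ and $\phi=1$. Let $\mu$ and $\nu$ be the unit masses at $1$ and at $2$. The constants fill both $L^2(\Omega,d\mu)$ and $L^2(\Omega,d\nu)$, and $K=G=1$, yet $\mu\npreceq\nu$. Hence density for $\mu+\nu$ in Theorem \ref{scalar} cannot be replaced by density for each measure separately.

\section{Existence of Densities}

The Bochner integrable densities required in \cite{XZZ} need not exist when $\dim\Lambda=\infty$. We used densities only in the weak sense (\ref{densities}), and these always exist. This is a known fact (see \cite{RMC} for a more general result), and we include the usual argument.

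\begin{prop}\label{existence}
Let $\mu,\nu$ be $\cL_+(\Lambda)$-valued measures with finite variations $|\mu|,|\nu|$, and let $\gamma:=|\mu|+|\nu|$. Then (\ref{densities}) holds for some measurable $\Gamma_\mu,\Gamma_\nu$ whose values are positive contractions.
\end{prop}
\begin{proof}
Fix an orthonormal basis $(e_j)$ of $\Lambda$, and let $a_{jk}$ be the density of the scalar-valued measure $(\mu(\cdot)e_j,e_k)$ with respect to $\gamma$. For a finite combination $\xi=\sum_jc_je_j$, put $q_t(\xi):=\sum_{j,k}a_{jk}(t)c_j\overline{c_k}$. Then
$$
0\le\int_Eq_t(\xi)\,d\gamma(t)=(\mu(E)\xi,\xi)\le\gamma(E)\|\xi\|^2,\qquad E\in\cF.
$$
Outside one null set we thus have $0\le q_t(\xi)\le\|\xi\|^2$ whenever all $c_j$ lie in $\mathbb Q+i\mathbb Q$, and by continuity for all finite combinations. For such $t$ there is a positive contraction $\Gamma_\mu(t)$ with $(\Gamma_\mu(t)e_j,e_k)=a_{jk}(t)$. Set $\Gamma_\mu:=0$ on the null set. Measurability and (\ref{densities}) extend from finite combinations to all vectors by pointwise limits and dominated convergence. The argument for $\nu$ is the same.
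\end{proof}

Theorem \ref{main} therefore applies to every pair of kernels (\ref{kernels}) satisfying (\ref{dense}). For example, $\phi(x,t)=e^{ix\cdot t}$ on $\mathbb R^d\times\mathbb R^d$ satisfies (\ref{dense}) by the uniqueness theorem for Fourier transforms of finite Borel measures. So the criterion covers all translation invariant kernels given by measures of bounded variation, with no need to separate absolutely continuous and singular parts.

\section{Conclusion}

Refinement of kernels defined by operator-valued measures is a pointwise property of their densities. The reason is the identity (\ref{normeq}): pointwise equality of norms can be integrated, and equality of the integrals over all measurable sets gives back pointwise equality. This proves the characterization of Xu, Zhang and Zhang wherever it is valid, and supplies its correct form for every separable output space.

\end{document}
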